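# Sharp limits on replacing the Cartesian grid by a lattice in Delaunay-based derivative-free optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The Δ-DOGS(Z) algorithm of Beyhaghi and Bewley quantizes its datapoints onto a Cartesian grid over a box, and its analysis requires that quantization keep active constraints active. Those authors proposed replacing this grid by a better lattice. We determine how much can be gained. At equal worst-case error of such a quantization, a lattice that contains the vertices of the box is sparser than the cubic grid by a factor of at most $2^{(n-1)/3}$. An explicit sublattice of $\mathbb Z^n$ attains this bound when $n$ is a power of four, and in every dimension the bound is sharp to within a factor $\sqrt{n+1}$. The requirement on the constraints thus lowers the gain per dimension from the classical value $\sqrt{\pi e/2}\approx2.07$ to $2^{1/3}\approx1.26$. If the quantizer must also return a nearest grid point, only orthogonal sums of scaled checkerboard lattices qualify, and only rectangular lattices if ties may be broken arbitrarily. The results concern the density of the grid, not the number of evaluations in a particular run.

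**Keywords** Derivative-free optimization · Cartesian grid · Lattice covering · Active constraints · Delaunay triangulation

## 1 Introduction

This paper studies the grids used by derivative-free methods for the bound-constrained problem

$$\text{minimize } f(x)\ \text{ with }\ x\in L=\{x\in\mathbb R^n \mid 0\le x\le b\},\qquad b>0. \tag{1}$$

Three lines of earlier work bear on the choice of such a grid.

The first is the theory of lattice coverings [8]. At equal covering radius, the best lattices are sparser than $\mathbb Z^n$ by a factor $(\pi e/2)^{n/2+o(n)}$ [14]. Later bounds on covering densities, such as [10], affect only the $o(n)$ term. Belitz and Bewley [2] brought efficient lattices into derivative-free optimization.

The second is Delaunay-based optimization [6]. The algorithm Δ-DOGS(Z) [5] and its successor α-DOGS [4] restrict the datapoints to a successively refined Cartesian grid. Their convergence proofs use a special feature of that grid: a constraint that is active at a point is also active at its quantization. The conclusions of [5] observe that the Cartesian grid becomes inefficient as $n$ grows, and propose other lattices as future work.

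The third is dual quantization [13], whose local quadratic error is the uncertainty function of [5, 6]. That theory treats the mean error over unstructured grids.

To keep constraints active, a lattice must cover every face of $L$ with the points that lie on that face. This is a hereditary covering condition, analogous to hereditary discrepancy [11]. We know of no earlier sharp bound under it. For lattices that contain the vertices of $L$, we prove the following.

- The gain in density over the cubic grid is at most $2^{(n-1)/3}$ (Theorem 1). At equal density, the worst-case error in the objective therefore improves by less than $2^{2/3}\approx1.59$, in any dimension.
- For $n=4^k$, one may delete all but a fraction $2^{-(n-1)/3}$ of the points of $\mathbb Z^n$ without increasing the quantization error on a cube whose side is a multiple of $2^k$ (Theorem 2). The bound is then exact.
- With the nearest-point quantizer of [5], the gain is at most $2^{n/4}$, and there is none if ties are broken arbitrarily (Theorem 3).

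The paper is organized as follows. Section 2 defines the quantization error and the gain. Section 3 proves the bound. Section 4 presents the extremal lattices, and Sect. 5 analyzes them. Section 6 treats nearest-point quantization, dimension eight, and grids that are not lattices. Conclusions are drawn in Sect. 7. The Appendix removes the assumption on the vertices in the limit of fine grids.

## 2 The Cartesian grid and its quantization error

We write $\mathcal A(x)$ for the set of constraints active at $x$, $\mathbf e_i$ for the unit vectors, and $[m]=\{1,\dots,m\}$. For $I\subseteq[n]$, the sets $\mathbb R^I$ and $[0,N]^I$ consist of vectors that vanish outside $I$.

**Definition 1** A *grid* is a finite set $S\subset L$ that contains the vertices of $L$. Its *quantization error* is

$$\delta(S)=\max_{x\in L}\ \min\{\|x-z\| : z\in S,\ \mathcal A(x)\subseteq\mathcal A(z)\}. \tag{2}$$

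Equivalently, $\delta(S)$ is the largest covering radius of a face $F$ of $L$ by $S\cap F$, including $F=L$.

For the Cartesian grid, this is the error used in [5]. For a cubic grid of spacing $h$ it equals $h\sqrt n/2$. Over a product of boxes and grids, $\delta^2$ is additive.

Recall the uncertainty function $e(x)$ of [5, 6]. On a Delaunay simplex of $S$ with circumcenter $Z$ and circumradius $R$, it equals the local function $R^2-\|x-Z\|^2$. It vanishes on $S$, and it is the maximum of all the local functions. The following lemma shows that (2) measures the accuracy of a grid, whatever algorithm is used on it.

**Lemma 1** *Let $W$ be the supremum of $\min_Sf-\min_Lf$ over twice differentiable $f$ with $\nabla^2f\preceq2\,\mathrm{Id}$. Then $W=\max_Le=\delta(S)^2$.*

*Proof* If $x$ minimizes $f$ on $L$ and $\mathcal A(x)\subseteq\mathcal A(z)$, then $\nabla f(x)^T(z-x)=0$. Hence $f(z)-f(x)\le\|z-x\|^2$, as in [5, Lemma 2], and $W\le\delta^2$.

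Next, $e(x)=\sum_j\beta_j\|v_j-x\|^2$, where $\beta_j$ are the barycentric coordinates of $x$ in its Delaunay simplex with vertices $v_j$. Every $v_j$ with $\beta_j>0$ satisfies $\mathcal A(x)\subseteq\mathcal A(v_j)$, so $\delta^2\le\max e$.

Finally, let $-f$ be the local function at a maximizer of $e$. Then $f\ge0$ on $S$ and $\min_Lf\le-\max e$, so $\max e\le W$. □

**Definition 2** A full-rank lattice $\Lambda$ is *adapted* to $L$ if it contains the vertices of $L$. Its *gain* is

$$\gamma(\Lambda)=\frac{\det\Lambda}{h^n},\qquad h=\frac{2\,\delta(\Lambda\cap L)}{\sqrt n}. \tag{3}$$

The supremum of the gain over all boxes and adapted lattices in $\mathbb R^n$ is denoted $\gamma_n$.

An adapted lattice has exactly $\mathrm{vol}(L)/\det\Lambda$ points in the half-open box. The gain is thus the factor saved over a cubic grid with the same error.

## 3 A lower bound on the density of a lattice grid

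Let $\Lambda$ contain a nonzero point of every coordinate axis, as adapted lattices do, and put $\Lambda_I=\Lambda\cap\mathbb R^I$. Since $\Lambda$ has a rectangular sublattice of finite index, for $i\in I$ the $i$th coordinates of the points of $\Lambda_I$ form a group $h_i(I)\mathbb Z$ with $h_i(I)>0$.

**Lemma 2** *The numbers $h_i(I)$ have the following properties.*

a. *If $i\in I\subseteq J$, then $h_i(I)$ is an integer multiple of $h_i(J)$.*

b. *$\det\Lambda_I=h_i(I)\det\Lambda_{I\setminus\{i\}}$, where $\det\Lambda_\emptyset=1$.*

c. *If $\Lambda$ is adapted to $L$, then $\sum_{i\in I}h_i(I)^2\le4\,\delta(\Lambda\cap L)^2$.*

*Proof* Part (a) follows from $\Lambda_I\subseteq\Lambda_J$. Part (b) holds because $\Lambda_I$ consists of translates of $\Lambda_{I\setminus\{i\}}$ in parallel layers at distance $h_i(I)$.

For (c), note that $h_i(I)\le b_i$. The point $\frac12\sum_{i\in I}h_i(I)\mathbf e_i$ therefore lies on the face $L\cap\mathbb R^I$. It differs from every point of $\Lambda_I$ by at least $h_i(I)/2$ in each coordinate $i\in I$. □

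Bounding a covering radius by projection, as in (c), is classical [9]. We now average (c) over a chain of faces, using the integrality in (a). The chain comes from a smallest-last ordering, as used for graphs in [12].

Label the coordinates, from the last to the first, so that $i=m$ minimizes $h_i([m])$ over $i\in[m]$. Put $\lambda_m=h_m([m])^2$. By Lemma 2,

$$\lambda_1\ge\dots\ge\lambda_n,\qquad(\det\Lambda)^2=\prod_i\lambda_i .$$

For $t>0$, let $I(t)=\{i:\lambda_i\ge t\}$, which is an initial segment of $[n]$. Define $v_i(t)=h_i(I(t))^2$ for $t\le\lambda_i$, and $v_i(t)=0$ for $t>\lambda_i$. Finally, set $r=\frac13\ln4$.

**Lemma 3** *For each $i$,*

$$\int_r^\infty v_i(t)\,\frac{r\,dt}{t^2}\ \ge\ \ln\lambda_i+1-r. \tag{4}$$

*If $\lambda_i>r$, equality requires $\lambda_i\in\{1,4,16,\dots\}$.*

*Proof* If $\lambda_i\le r$, the right side is at most $\lambda_i-r\le0$. Suppose that $\lambda_i>r$.

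For $t\le\lambda_i$, write $I(t)=[m]$, so that $m\ge i$. The labeling gives $v_i(t)\ge\lambda_m\ge t$. By Lemma 2a, $v_i(t)\le\lambda_i$, and $v_i$ is nondecreasing on $(0,\lambda_i]$. Let $w_0<\dots<w_p=\lambda_i$ be its values on $[r,\lambda_i]$. Again by Lemma 2a, $w_k/w_{k-1}\ge4$.

We have $v_i\ge w_0$ on $[r,w_0]$. Because $v_i(t)\ge t$, we also have $v_i\ge w_k$ on $(w_{k-1},w_k]$. The integral is therefore at least

$$w_0-r+\sum_{k=1}^pr\Big(\frac{w_k}{w_{k-1}}-1\Big).$$

Now $w_0\ge1+\ln w_0$, with equality only at $w_0=1$. Also $r(q-1)\ge\ln q$ for $q\ge4$, with equality only at $q=4$. The logarithms telescope, which proves both claims. □

**Theorem 1** *Every lattice adapted to a box in $\mathbb R^n$ satisfies*

$$\gamma(\Lambda)\le2^{(n-1)/3}, \tag{5}$$

*and equality is possible only if $n$ is a power of four. Moreover, if $\Lambda$ is adapted to $L=[0,N]^n$, with $N\ge1$ and $\delta(\Lambda\cap L)\le\sqrt n/2$, then*

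$$\log_2\det\Lambda\le\tfrac n3\,(1-N^{-2}). \tag{6}$$

*Proof* Suppose that $\sum_{i\in I}h_i(I)^2\le n$ for all $I$. By Lemma 2c, this holds whenever $\delta\le\sqrt n/2$. Then $\sum_iv_i(t)\le n$ for all $t$, and the sum vanishes for $t>\lambda_1$. For any $\tau\ge\max\{\lambda_1,r\}$, summing (4) over $i$ gives

$$2\ln\det\Lambda+n(1-r)\le n(1-r/\tau),\qquad\text{that is,}\qquad\log_2\det\Lambda\le\tfrac n3(1-1/\tau). \tag{7}$$

For (6), take $\tau=N^2$.

For (5), rescale so that $\delta=\sqrt n/2$. Then $\gamma=\det\Lambda$ and $\lambda_1\le n$, so we may take $\tau=n$. Equality forces $\lambda_1=n$ and equality in (4) for $i=1$. Hence $n$ is a power of four. □

## 4 The tree lattices

The equality conditions in Lemma 3 suggest that the spacing should double each time the number of free coordinates falls by a factor of four.

**Definition 3** The *tree lattices* $T_k\subseteq\mathbb Z^{4^k}$ are defined by $T_0=\mathbb Z$ and

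$$T_{k+1}=\Big\{z\in T_k\oplus T_k\oplus T_k\oplus T_k\ \Big|\ \sum_iz_i\equiv0 \pmod{2^{k+1}}\Big\}.$$

Thus the coordinates are the leaves of a quaternary tree, and the sum over each subtree of height $j$ is divisible by $2^j$. This is a multilevel parity-check lattice in the style of Construction D′ [1].

**Remark 1** With $n=4^k$, the following properties are immediate.

a. $\det T_{k+1}=2(\det T_k)^4$, so $\det T_k=2^{(n-1)/3}$.

b. $2^k\mathbb Z^n\subseteq T_k$. The grids $2^{-\ell}T_k\cap[0,1]^n$, for $\ell\ge k$, are therefore nested, and each is a subset of the Cartesian grid of level $\ell$.

c. $T_1=\mathsf D_4$, where $\mathsf D_m=\{z\in\mathbb Z^m:\sum_i z_i\text{ is even}\}$ is the checkerboard lattice.

It remains to show that the additional congruences cost nothing in quantization error, on any face.

## 5 Analysis of the tree lattices

For each subtree, we regard the least quantization error as a function of the coordinate sum. We identify a property of this function that passes from the children to the parent. For $u,d\ge0$, define

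$$H(u,d)=\frac{ud}{2(u+d)}=\min_{\substack{p,q\ge0\\p+q=1/2}}\max\{pu,qd\},\qquad H(0,0)=0 .$$

The function $H$ is symmetric, homogeneous of degree one, and nondecreasing in each argument. It satisfies $\frac14\min\{u,d\}\le H(u,d)\le\frac18(u+d)$.

**Definition 4** A *profile* is a function $g:\{0,\dots,M\}\to[0,\infty)$, with $M\ge1$, such that $|g(s+1)-g(s)|\le1$. A *certificate* for $g$ is a tuple $(s,\rho,u,d)$, with $g(s)\le\rho\le\frac12$ and $0\le u,d\le1+2\rho$, such that:

- $g(s+1)^2\le\rho^2+u$ if $s<M$, and $u=1+2\rho$ if $s=M$;
- $g(s-1)^2\le\rho^2+d$ if $s>0$, and $d=1+2\rho$ if $s=0$;
- $H(u,d)\le A$, where $A=\frac14-\rho^2$.

Here $u$ and $d$ bound the cost of one step up and one step down. Away from the endpoints, the last condition ensures that the piecewise linear interpolant of $g^2$ is at most $\frac14$ on an interval of length $\frac12$.

Note that $H(1-2\rho,1+2\rho)=A$. Hence, for $x\in[0,M]$, the profile $g(s)=|s-x|$ has a certificate: take $s$ nearest to $x$, $\rho=|s-x|$, and $\{u,d\}=\{1-2\rho,1+2\rho\}$.

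**Lemma 4** *A certificate has the following properties, as well as their mirror images under $s\mapsto M-s$.*

a. *$\min\{u,d\}\le4A$ and $u+d\le2$.*

b. *If $s=0$, then $u\le1-2\rho$ and $A\ge H(u,2-u)$.*

c. *If $s+2\le M$, then $g(s+2)\le1+\sqrt{\rho^2+u}$.*

*Proof* The first bound in (a) follows from $H\ge\frac14\min\{u,d\}$. If $u\le d$ and $u+d>2$, then $1<d\le1+2\rho$. This gives $H(u,d)>H(2-d,d)=\frac14(1-(d-1)^2)\ge A$, a contradiction.

In (b), $d=1+2\rho$, so (a) gives $u\le1-2\rho$. The second claim follows because $H(u,2-u)=u(2-u)/4$ increases on $[0,1]$. Part (c) follows from the definition of a profile. □

Now let $g_1,\dots,g_m$, with $1\le m\le4$, be profiles with **even** lengths $M_c$ and certificates $(s_c,\rho_c,u_c,d_c)$. For integers $0\le t\le\sum_cM_c$, define

$$G(t)=\min\Big\{\Big(\sum_cg_c(t_c)^2\Big)^{1/2}:\sum_ct_c=t\Big\},\qquad g(s)=\tfrac12G(2s). \tag{8}$$

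Changing one $t_c$ by one unit shows that $G$ is a profile, and hence so is $g$.

Let $t$ be even, with $G(t)\le R\le1$. Then $g$ has a certificate if either of the following holds, with all arguments of $G$ in its domain.

**(C1)** For one choice of sign, $G(t\pm2)^2\le R^2+U$, where $0\le U\le4-4R$.

**(C2)** $G(t+2)^2\le R^2+U$ and $G(t-2)^2\le R^2+D$, where $U,D\ge0$ and $H(U,D)\le1-R^2$.

Indeed, take $s=t/2$ and $\rho=R/2$. Under (C1), use the increments $U/4$ and $1+2\rho$. Under (C2), use $U/4$ and $D/4$, each reduced to $1+2\rho$ if it is larger. The value $1+2\rho$ is always a valid increment, because $g$ is a profile.

We regard the profiles as occupying four *slots*, and put $\rho_c=0$ and $A_c=\frac14$ for an empty slot. An occupied slot is at the *bottom* if $s_c=0$, and at the *top* if $s_c=M_c$. It is *rising* if it is not at the top and $u_c\le d_c$. It is *falling* if it is not at the bottom and $d_c\le u_c$.

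By Lemma 4b, each occupied slot is rising or falling, and we fix one label for it. A rising slot has $u_c\le4A_c$, and a falling slot has $d_c\le4A_c$. Reflecting all profiles exchanges the labels and preserves the parity of $t_0=\sum_cs_c$.

**Lemma 5** *If $t_0$ is even, then $g$ has a certificate.*

*Proof* Take $t=t_0$ and $R^2=\sum_c\rho_c^2$, so that $1-R^2=\sum_{c=1}^4A_c$. By reflection, assume that at least as many slots are rising as falling. We distinguish cases by these two counts.

*Case 1: the counts are $(2,0)$, $(2,1)$, $(3,0)$, $(2,2)$ or $(4,0)$.* After relabeling, and reflecting if necessary, slots 1 and 2 are rising, and either some slot is empty or $A_3+A_4\ge A_1+A_2$. Thus

$$A_3+A_4\ge\min\{\tfrac14,\tfrac12(1-R^2)\}\ge R(1-R).$$

Raising slots 1 and 2 costs $U=u_1+u_2\le4(1-R^2-A_3-A_4)\le4-4R$. So (C1) holds.

*Case 2: the counts are $(3,1)$.* Let slot 4 be the falling one. Suppose first that a rising slot, say slot 1, is not at the bottom. Choose $p+q=\frac12$ with $0\le q\le\frac14$ and $pu_1,\,qd_1\le A_1$. Take $U=u_1+\min\{u_2,u_3\}$ and $D=d_1+d_4$. Then $pU\le A_1+A_2+A_3$ and $qD\le A_1+A_4$, so (C2) holds.

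Otherwise slots 1, 2 and 3 are at the bottom. Order them so that $\rho_1\ge\rho_2\ge\rho_3$. Then

$$4R^2\le2\rho_1+2\rho_2+(\rho_1+\rho_2)^2+1=(1+\rho_1+\rho_2)^2 .$$

By Lemma 4b, $u_1+u_2\le2-2\rho_1-2\rho_2\le4-4R$. So (C1) holds.

*Case 3: the counts are $(1,1)$.* Let slot 1 be rising and slot 2 falling. For (C2), it suffices that $U+D\le8(1-R^2)=4+8A_1+8A_2$.

If slot 1 is not at the bottom and slot 2 is not at the top, take $U=u_1+u_2$ and $D=d_1+d_2$. Their sum is at most 4.

Otherwise $s_1$ and $s_2$ are both even, so slot 1 can rise twice and slot 2 can fall twice. If slot 1 is at the bottom and slot 2 is not at the top, take

$$U=u_1+u_2,\qquad D=d_2+1+2\sqrt{\rho_2^2+d_2}.$$

Since $2\sqrt{\rho_2^2+d_2}\le\sqrt{1+12A_2}\le1+6A_2$, we obtain $U+D\le4+4A_1+6A_2$. The mirror case is the same.

If slot 1 is at the bottom and slot 2 is at the top, Lemma 4b,c allows $U=4-4\rho_1\le2+8A_1$ and $D=4-4\rho_2\le2+8A_2$.

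*Case 4: the counts are $(1,0)$.* Drop the subscript, so that $R=\rho$, and put $\alpha=\sqrt{\rho^2+u}$ and $\beta=\sqrt{\rho^2+d}$. Then $\alpha\le\beta\le1+\rho$. As $s$ is even, the slot can rise twice, at cost $U=(1+\alpha)^2-\rho^2$. If $\alpha\le1-\rho$, then (C1) holds.

Otherwise $d\ge u>1-2\rho$, and the slot is not at the bottom. It can then fall twice, at cost $D=(1+\beta)^2-\rho^2$. Expanding both sides verifies the identity

$$8(1-\rho^2)u-U(u+4A)=\big(\rho^2-(1-\alpha)^2\big)\big(3\rho^2+1+4\alpha+\alpha^2\big).$$

The right side is nonnegative, so $(1-\rho^2)/U\ge\frac18+A/(2u)$. The same bound holds with $D$ and $d$. Adding the two, and using $A(1/u+1/d)\ge\frac12$, gives $(1-\rho^2)(1/U+1/D)\ge\frac12$. This is (C2). □

**Lemma 6** *If $t_0$ is odd, then $g$ has a certificate.*

*Proof* Let $u$ be the least of all the numbers $u_c$ and $d_c$. After reflection and relabeling, $u=u_1$ and slot 1 is not at the top. Let $d$ be the least $d_c$ among occupied slots that are not at the bottom. Such a slot exists because some $s_c$ is odd. Put

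$$D=d-u\ge0,\qquad\sigma=u+d\le2,\qquad t=t_0+1,\qquad R^2=\sum_c\rho_c^2+u .$$

Then $G(t)\le R$ and $G(t-2)^2\le R^2+D$. Also $1-R^2=\sum_cA_c-u\ge0$, since each $A_c\ge u/4$. If $D=0$, then (C1) holds, so assume that $D>0$.

*Step 1: reduction to one inequality.* Define

$$E_c=A_c-H(u,d),\qquad\omega(y)=\frac12\Big(\frac1\sigma-\frac1{\sigma+y}\Big)=\frac{y}{2\sigma(\sigma+y)} .$$

The function $\omega$ is increasing and subadditive on $[0,\infty)$. Direct computation gives $4H(u,d)-u=H(2u,D)$ and

$$H(u+y,d)=H(u,d)+d^2\omega(y),\qquad H(2u+y,D)=H(2u,D)+D^2\omega(y).$$

In particular, $1-R^2=H(2u,D)+\sum_cE_c$. It therefore suffices to prove

$$\sum_{c=1}^4E_c\ge D^2\omega(y) \tag{9}$$

either for some $y\ge0$ with $G(t+2)^2\le R^2+2u+y$, or for $y=8-\sigma$. In the first case, (C2) holds. In the second, $1-R^2\ge H(8-D,D)=1-(1-D/4)^2$. Then $D\le4-4R$, and (C1) holds.

*Step 2: blocked slots.* Call a slot *blocked* if it is empty or at the top. We claim that a blocked slot satisfies

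$$E_c\ \ge\ \frac{D^2(4-\sigma)}{16\sigma}\ =\ \tfrac12D^2\omega(4-\sigma)\ \ge\ \tfrac13D^2\omega(8-\sigma). \tag{10}$$

The last inequality is equivalent to $\sigma\le2$. For an empty slot, $E_c=\frac{2-\sigma}8+\frac{D^2}{8\sigma}$, and the first inequality follows from $D^2\le2\sigma$.

For a slot at the top, $d\le d_c\le1$, and the mirror image of Lemma 4b gives $A_c\ge H(2-d,d)$. Hence $E_c\ge d^2\omega(2-\sigma)=d^2(2-\sigma)/(4\sigma)$. Since $D\le d(1-u)$, we have $D^2\le d^2(1-u)\le d^2(2-\sigma)$. Thus $E_c\ge D^2/(4\sigma)$, which proves (10).

*Step 3: unblocked slots.* With $y_c=u_c-u\ge0$, we claim that an unblocked slot satisfies

$$E_c\ge\tfrac34D^2\omega(y_c). \tag{11}$$

If the slot is not at the bottom, or if $u_c+d\le2$, then $A_c\ge H(u_c,d)$. In that case $E_c\ge d^2\omega(y_c)$, which suffices.

Otherwise $u_c\le1<d\le2-u$. Put $v=1-u$ and $\theta=(d-1)/v$, both in $(0,1]$. Then $u_c+d-2\le\theta y_c$, and so

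$$H(u_c,d)-H(u_c,2-u_c)=\frac{u_c^2(u_c+d-2)}{4(\sigma+y_c)}\le\theta\,\omega(y_c).$$

By Lemma 4b, $E_c\ge(d^2-\theta)\omega(y_c)$. Finally,

$$d^2-\theta-\tfrac34D^2=(1+\theta v)^2-\theta-\tfrac34(1+\theta)^2v^2 .$$

For fixed $\theta$, this is concave in $v$. It equals $1-\theta$ at $v=0$ and $(1-\theta)^2/4$ at $v=1$, so it is nonnegative. This proves (11). In particular, every $E_c$ is nonnegative.

*Step 4: summation.* Let $j$ be the number of unblocked slots among 2, 3 and 4. If $j=0$, then (10) gives (9) with $y=8-\sigma$.

If $j\ge2$, let $y$ be the minimum of $8-\sigma$ and of the sums $y_c+y_{c'}$ over pairs of these $j$ slots. Raising slots $1$, $c$ and $c'$ gives $G(t+2)^2\le R^2+2u+y_c+y_{c'}$, so $y$ is admissible in (9). By (11) and subadditivity, each pair has $E_c+E_{c'}\ge\frac34D^2\omega(y)$. Hence $E_2+E_3+E_4$ is at least $(\frac34+\frac13)D^2\omega(y)$ if $j=2$, and at least $\frac98D^2\omega(y)$ if $j=3$. This proves (9).

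If $j=1$, let slot 2 be the unblocked one. The sum $\sum_c(M_c-s_c)$ is odd, and only slots 1 and 2 contribute to it. So one of them, say slot $c$, can rise twice. Using $4A_c\ge4H(u,d)\ge ud$ and $u\le2-d$, we find

$$4(\rho_c^2+u_c)\le1+u(4-d)+4y_2\le(3-d)^2+4y_2\le(3-d+2y_2)^2 .$$

Raise slots 1 and 2, and then raise slot $c$ again. By Lemma 4c, $G(t+2)^2\le R^2+2u+y$ with $y=4-\sigma+3y_2$. By (10), $E_3+E_4\ge D^2\omega(4-\sigma)$. By (11),

$$E_2\ge D^2\frac{3y_2}{16(2+y_2)}\ge D^2\frac{3y_2}{8(4+3y_2)}=D^2\big(\omega(y)-\omega(4-\sigma)\big).$$

Adding these bounds gives (9). □

**Theorem 2** *Let $n=4^k$, and let $N$ be a positive multiple of $2^k$. Then*

$$\delta\big(T_k\cap[0,N]^n\big)=\sqrt n/2 .$$

*Consequently, $\gamma_n=2^{(n-1)/3}$.*

*Proof* The center of a unit cell shows that $\delta\ge\sqrt n/2$. For the converse, note that every face is a translate of some $[0,N]^I$ by a vertex, and that the vertices belong to $T_k$. So fix a nonempty set $I$ and a point $x\in[0,N]^I$.

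For a subtree of height $j$ whose set of leaves $J$ meets $I$, define

$$g_J(s)=2^{-j}\min\Big\{\|z-x_J\|:z\in T_j\cap[0,N]^{I\cap J},\ \sum_iz_i=2^js\Big\},\qquad0\le s\le\frac{|I\cap J|\,N}{2^j},$$

where $x_J$ is the restriction of $x$ to $J$. For $j<k$, the upper limit of $s$ is even.

At a leaf, $g_J(s)=|s-x_i|$, which has a certificate. At any other node, $g_J$ arises through (8) from the children that meet $I$. By induction, using Lemmas 5 and 6, every $g_J$ is a profile with a certificate.

At the root, the certificate provides $z\in T_k\cap[0,N]^I$ with $\|z-x\|\le2^{k-1}=\sqrt n/2$. The last claim follows from Remark 1a and Theorem 1. □

The recursion (8) also computes the quantization of a given point by dynamic programming.

**Corollary 1** *For every $n$,*

$$\frac{2^{n/3}}{\sqrt{n+1}}\le\gamma_n\le2^{(n-1)/3}.$$

*Moreover, (6) is attained at each grid level $N=2^\ell$ whenever $4^\ell$ divides $n$.*

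*Proof* Write $n$ as a sum of $\nu$ powers of four, where $\nu$ is its digit sum in base four. The corresponding orthogonal sum of tree lattices has $\delta=\sqrt n/2$ and determinant $2^{(n-\nu)/3}$. The least integer with digit sum $3a+j$, for $0\le j\le2$, is $(j+1)4^a-1$. Hence $2^{\nu/3}\le\sqrt{n+1}$.

For the last claim, take $n/4^\ell$ copies of $T_\ell$. □

## 6 Results for related classes of grids

### 6.1 Nearest-point quantization

In [5], a point is quantized to a nearest grid point, with ties broken arbitrarily. Lemma 1 of that paper relies on every such nearest point keeping the active constraints. We now find all adapted lattices with this property, or with its weaker form in which ties may be broken favorably. Note that $\mathsf D_1=2\mathbb Z$.

**Theorem 3** *Let $\Lambda$ be adapted to $L$, and let $S=\Lambda\cap L$.*

a. *Every $x\in L$ has some nearest point $z\in S$ with $\mathcal A(x)\subseteq\mathcal A(z)$ if and only if $\Lambda$ is an orthogonal sum of scaled lattices $\mathsf D_m$ on disjoint blocks of coordinates. In this case $\gamma(\Lambda)\le2^{n/4}$, with equality for sums of copies of $\mathsf D_4$.*

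b. *The inclusion holds for every $x$ and every nearest point if and only if $\Lambda$ is rectangular. In this case $\gamma(\Lambda)\le1$.*

*Proof* Put $\kappa_i=h_i(\{i\})$. Write $i\sim j$ if $\kappa_i=\kappa_j$ and $\frac12\kappa_i(\mathbf e_i+\mathbf e_j)\in\Lambda$. This is an equivalence relation. These vectors, including those with $i=j$, generate a sublattice $\Lambda'$, which is a sum of scaled lattices $\mathsf D_m$ over the classes.

Assume the property in (a), and suppose that $\Lambda\ne\Lambda'$. Take a minimal $I$ with $\Lambda_I\ne\Lambda'_I$, and a shortest $z\in\Lambda_I\setminus\Lambda'_I$. Then $|I|\ge2$, and $0<|z_i|\le\kappa_i/2$ for $i\in I$. Let $v$ be the vertex with $v_i=b_i$ where $z_i<0$, and $v_i=0$ elsewhere. Then $v+z\in S$.

For $i\in I$, the free coordinates of $x=v+z-z_i\mathbf e_i$ are $I\setminus\{i\}$. The grid points on its face have the form $v+w$, with $w\in\Lambda'_{I\setminus\{i\}}$. They satisfy

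$$\|x-v-w\|^2=\|z-w\|^2-z_i^2\ge\|z\|^2-z_i^2 .$$

But $v+z$ is at distance $|z_i|$ from $x$. Hence $\|z\|^2\le2z_i^2$ for every $i\in I$. This forces $I=\{i,j\}$ and $|z_i|=|z_j|=:\eta$.

Now apply the property at the edge point $v+\frac12\operatorname{sign}(z_j)\kappa_j\mathbf e_j$. It gives $\kappa_j^2/4\le(\kappa_j/2-\eta)^2+\eta^2$, so $\eta=\kappa_j/2$. Likewise $\eta=\kappa_i/2$. Thus $i\sim j$ and $z\in\Lambda'$, a contradiction.

Conversely, a nearest point of $\mathsf D_m$ is found as follows [8, Ch. 20]. Round every coordinate. If the sum is odd, round a coordinate of largest error the other way. Active coordinates are even integers and have no error, so the latter coordinate can be chosen among the free ones. The result lies on the face of $x$.

A block $\mathsf D_m$ has determinant 2, and Lemma 2c gives $4\delta^2\ge\max\{4,m\}$. Its gain is therefore at most $2\min\{1,(m/4)^{m/2}\}\le2^{m/4}$, and at most 1 if $m=1$. By the arithmetic–geometric mean inequality, the gain of an orthogonal sum is at most the product of the gains. Theorem 2 gives equality for sums of $\mathsf D_4$.

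For (b), suppose that $i\sim j$ with $i\ne j$. The point $\frac12\kappa_i\mathbf e_i$ is as close to $\frac12\kappa_i(\mathbf e_i+\mathbf e_j)$ as to any grid point on its edge, so some nearest point lies off the edge. All classes must therefore be singletons. Rectangular lattices clearly have the property. □

### 6.2 Dimension eight

Since [5] is aimed at $n\lesssim10$, we also settle $n=8$. Here $\mathsf E_8$ would have gain 16 if the faces were ignored.

**Proposition 1** *$\gamma_8=4$, and this is attained by $\mathsf D_4\oplus\mathsf D_4$.*

*Proof* Normalize $4\delta^2=8$ and use the notation of Sect. 3. We must show that $\prod_i\lambda_i\le16$. Put $w=h_1([2])^2$. Then $w\ge\lambda_2$, and either $w=\lambda_1$ or $w\le\lambda_1/4\le2$. As $\lambda_1\le8$, we may assume that $\lambda_2>\frac12>r$.

If $w=\lambda_1$, then $\lambda_1+\lambda_2\le8$. On $(\lambda_2,\lambda_1]$ we have $\sum_iv_i=\lambda_1$, so (4) gives

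$$\sum_i\ln\lambda_i+8(1-r)\le8\Big(1-\frac r{\lambda_2}\Big)+r\Big(\frac{\lambda_1}{\lambda_2}-1\Big)\le8-2r .$$

Hence $\prod_i\lambda_i\le\exp(6r)=16$.

If $w\le2$, let $j$ be the number of $\lambda_i$ that exceed $\frac12$. Every $h_i([j])^2$ exceeds $\frac12$. By Lemma 2a, these numbers are exactly $w,\lambda_2,\dots,\lambda_j$. Their sum is at most 8 and $w$ is the largest, so $\lambda_2,\dots,\lambda_j$ have mean at most $8/j$. Therefore

$$\prod_i\lambda_i\le8\,(8/j)^{j-1}\,2^{j-8}<9\qquad(2\le j\le8).\qquad\square$$

### 6.3 Grids that are not lattices

The obstruction in Theorem 1 comes from using one lattice on all faces. It disappears for fine grids if the boundary is treated separately. We recall that the variant Δ-DOGS(Λ) in [3] takes such an approach, although we have not been able to consult that text. For comparison, we record one elementary construction.

**Proposition 2** *Let $\Gamma\supseteq\mathbb Z^n$ be a lattice with covering radius $\mu$, and let $S_\ell$ be the image of $2^{-\ell}\Gamma$ under projection onto $[0,1]^n$. These grids are nested, every nearest grid point keeps the active constraints, and*

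$$\delta(S_\ell)\le2^{-\ell}\mu,\qquad|S_\ell|\le(2^\ell+2)^n/\det\Gamma .$$

*Proof* Nesting follows from $\Gamma\subseteq\frac12\Gamma$. Each of the $1/\det\Gamma$ cosets of $2^{-\ell}\mathbb Z^n$ projects onto a product of $n$ sets. Each of these sets contains 0 and 1 and has at most $2^\ell+2$ elements.

So $S_\ell$ is closed under replacing a coordinate by 0 or 1, and a nearest point must keep the active constraints. Finally, projection does not increase the distance to any point of the box. □

Any lattice can be approximated by a rational one, which after scaling contains $\mathbb Z^n$. As $\ell\to\infty$, the gain $\mathrm{vol}(L)/(|S_\ell|h^n)$ of such grids therefore comes arbitrarily close to that of any unconstrained lattice covering.

Rogers [14] proved that lattice coverings by balls with density $e^{o(n)}$ exist. These yield the gain $(\pi e/2)^{n/2+o(n)}$, and by volume no grid does better. Table 1 summarizes the results.

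**Table 1** Best gain over the cubic grid. The finite entries of the last row come from the lattice $\mathsf A_n^*$ [8]

| Class of grids | $n=4$ | $n=8$ | $n=16$ | Limit of $(\text{gain})^{1/n}$ |
|---|---|---|---|---|
| Adapted lattice, any nearest point | 1 | 1 | 1 | 1 |
| Adapted lattice, favorable ties | 2 | 4 | 16 | $2^{1/4}\approx1.189$ |
| Adapted lattice, any constraint-preserving quantizer | 2 | 4 | 32 | $2^{1/3}\approx1.260$ |
| Arbitrary grid, fine limit | $\ge2.79$ | $\ge17.7$ | $\ge1007$ | $\sqrt{\pi e/2}\approx2.066$ |

## 7 Conclusions

For a single lattice containing the vertices of a box, we have determined how far the Cartesian grid of Δ-DOGS(Z) can be improved.

- With the quantizer of [5] unchanged, no lattice improves on the cubic grid.
- With favorable tie-breaking, the gain is at most $2^{n/4}$, which sums of $\mathsf D_4$ attain.
- With any constraint-preserving quantizer, the gain is at most $2^{(n-1)/3}$, which the tree lattices attain for $n=4^k$.

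These statements concern the density needed for a given worst-case accuracy. An adaptive run usually evaluates only part of the grid, and we make no claim about the size of that part. By Theorem 3, using $T_k$ with $k\ge2$ inside Δ-DOGS(Z) requires a quantizer restricted to the face of the point. The activation test would have to change accordingly, and we have not analyzed that change. The exact value of $\gamma_n$ for general $n$, and the corresponding question for general linear constraints, remain open.

## Appendix: Lattices that do not contain the vertices

For fine grids, Theorem 1 holds for lattices in any position and orientation. It already holds for a fixed family of convex quadratics with bounded gradients.

**Proposition 3** *Fix $n$ and $L=[0,1]^n$. Let $S_k=(a_k+\Lambda_k)\cap L$ for full-rank lattices $\Lambda_k$, and let $0<\varepsilon_k\to0$. Suppose that $\min_{S_k}f-\min_Lf\le\varepsilon_k$ for every $f(x)=\|x-y\|^2$ with $y\in[-1,1]^n$. Then*

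$$\limsup_{k\to\infty}\ \frac{\det\Lambda_k}{(4\varepsilon_k/n)^{n/2}}\le2^{(n-1)/3}.$$

*Proof* For $x\in[0,1]^I$, take $y=x-\sum_{i\notin I}\mathbf e_i$. Then

$$f(z)-f(x)=\|z-x\|^2+2\sum_{i\notin I}z_i ,$$

so $x$ minimizes $f$ on $L$. Hence some $z\in S_k$ has $\|z-x\|^2\le\varepsilon_k$, and $0\le z_i\le\varepsilon_k$ for $i\notin I$. The case $I=\emptyset$ lets us assume that $a_k=O(\varepsilon_k)$.

Put $\Lambda_k'=\varepsilon_k^{-1/2}\Lambda_k$. For each fixed $x\in[0,\infty)^I$, this lattice has a point within $1+o(1)$ of $x$ whose coordinates outside $I$ are $o(1)$. Taking $I=\{i\}$ and $x=3\mathbf e_i$, for each $i$, gives $n$ independent vectors of bounded length.

Pass to a subsequence that realizes the upper limit, which we may assume to be positive. Minkowski's second theorem bounds the shortest nonzero vectors of $\Lambda'_k$ away from zero. By Mahler's compactness theorem [7], a further subsequence converges to a lattice $\Lambda$.

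Every $x\in[0,\infty)^I$ then lies within distance 1 of $\Lambda_I$. So $\Lambda$ contains a nonzero point of every axis, and $\sum_{i\in I}h_i(I)^2\le4$ as in Lemma 2c. Applying (7) to $\frac{\sqrt n}2\Lambda$ with $\tau=n$ completes the proof. □
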